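# How Many Contexts Make Exploration Free?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear contextual bandit needs almost no deliberate exploration when the optimal arms of its contexts span $\mathbb R^d$. This is a condition on the unknown parameter. We ask how many contexts are needed to obtain the benefit at all parameters at once. The $M$ action sets are compact, spanning and symmetric about the origin, but otherwise arbitrary, and the norm of the parameter lies between two constants. We determine the smallest possible growth exponent of the minimax regret. It is $1/2$ for $M<d$, it is $1/3$ for $d\le M\le\iota(d)$, and it is $0$ for $M>\iota(d)$. Here $\iota(d)$ is the least dimension of a Euclidean space in which the projective space $\mathbb{RP}^{d-1}$ can be immersed. In the last regime the best rate is $\Theta(\log n)$ and the greedy policy attains it. For example, logarithmic regret takes exactly $9$ contexts in dimension $8$ and exactly $16$ in dimension $9$.

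## 1 INTRODUCTION

A learner who meets several contexts may collect all the information it needs just by playing well. Hao, Lattimore and Szepesvári (2020) made this precise for linear bandits with $M$ contexts and finite action sets. They showed that a consistent policy can have sub-logarithmic regret exactly when the optimal arms $x_1^*(\theta),\dots,x_M^*(\theta)$ span $\mathbb R^d$, and that LinUCB then has bounded regret. Papini et al. (2021) studied this *span condition* further and showed that it is necessary for bounded regret.

These results fix the parameter $\theta$, and at a fixed parameter $d$ contexts can meet the condition. Someone who designs the action sets does not know $\theta$, however, and wants a guarantee that is uniform in it. How many contexts does that take, and what can be achieved with fewer?

We answer both questions for symmetric action sets. These include balls, ellipsoids, cubes, and any set whose actions may be taken with either sign. With fewer than $d$ contexts, no choice of action sets improves on $\sqrt n$. With $d$ contexts the regret can be $n^{1/3+\epsilon}$, but never smaller in order than $n^{1/3}$. Further contexts leave the exponent unchanged until their number exceeds the immersion dimension of $\mathbb{RP}^{d-1}$, which is close to $2d$. At that point the regret falls to $\log n$. The lower bounds make no smoothness or curvature assumption.

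Much of the literature on natural exploration obtains diversity from a continuous context distribution (Goldenshluger and Zeevi, 2013; Kannan et al., 2018; Bastani et al., 2021; Kim and Oh, 2024). Slivkins et al. (2025) characterise when the greedy policy succeeds on a given problem. To our knowledge, no earlier work determines the best minimax rate that a given number of contexts allows. Our analysis of the greedy policy is a routine adaptation of the argument of Bastani et al. (2021). The new ingredients are the threshold, the $n^{1/3}$ lower bound, and the action sets that match it.

For a single curved action set the $\sqrt n$ rate is classical (Rusmevichientong and Tsitsiklis, 2010), and Banerjee et al. (2023) show that good policies must then explore every direction at rate $\sqrt n$. Curvature gives logarithmic regret under full information (Huang et al., 2017). The closest antecedent of our lower bounds is in dynamic pricing, where an uninformative optimal price separates $\sqrt n$ from $\log n$ (Broder and Rusmevichientong, 2012). We show that topology forces an uninformative point to exist, and that its cost can be reduced from $\sqrt n$ to nearly $n^{1/3}$.

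Projective spaces have been used to count resources in other fields. Heinosaari et al. (2013) and Wang and Xu (2019) apply non-embedding theorems to quantum tomography and phase retrieval. Farber et al. (2003) relate the immersion dimension to motion planning. Our Lemma 1 is in the same spirit.

Section 2 states the problem and the main theorem. Sections 3 and 4 give the lower and upper bounds, Section 5 treats examples, and Section 6 lists open questions. Complete proofs are in the supplement.

**Notation.** We write $[M]=\{1,\dots,M\}$, $\|\cdot\|$ for the Euclidean norm, and $e_1,\dots,e_d$ for the standard basis. Positive constants $c,C$ may change from line to line. Unless stated otherwise they may depend on the action sets and the context distribution, but not on the horizon, parameter or policy.

## 2 PROBLEM SETTING

Let $d\ge2$. A *family* $\mathcal A=(\mathcal A^1,\dots,\mathcal A^M)$ consists of nonempty compact subsets of the unit ball of $\mathbb R^d$, finite or infinite. Contexts $c_1,c_2,\dots$ are drawn independently from a distribution $p$ on $[M]$ with $p_{\min}=\min_m p_m>0$. In round $t$ the learner sees $c_t$, chooses $X_t\in\mathcal A^{c_t}$, and receives
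$$Y_t=\langle X_t,\theta\rangle+\eta_t,$$
where the $\eta_t$ are independent standard Gaussians. Define the optimal values and the gaps by
$$h_m(\theta)=\max_{x\in\mathcal A^m}\langle x,\theta\rangle,\qquad h=\sum_m p_mh_m,\qquad \Delta^m_\theta(x)=h_m(\theta)-\langle x,\theta\rangle .$$
Each $h_m$ is convex, positively homogeneous and $1$-Lipschitz. Wherever it is differentiable, the optimal arm is unique and equals $x_m^*(\theta)=\nabla h_m(\theta)$.

The regret of a policy $\pi$ and the minimax regret are
$$R^\pi_\theta(n)=\mathbb E_\theta\sum_{t=1}^n\Delta^{c_t}_\theta(X_t),\qquad R_n(\mathcal A)=\inf_\pi\sup_{\theta\in\Theta}R^\pi_\theta(n),\qquad \Theta=\{\theta:1\le\|\theta\|\le3\}.$$
Policies may know $n$, $p$ and $\mathcal A$. On $\Theta$ all gaps are at most $6$. Small parameters are excluded because those of norm $n^{-1/2}$ force regret of order $\sqrt n$ however many contexts there are.

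**Definition 1.** A family is *$\kappa$-round* if $h_m(\theta)\ge\kappa\|\theta\|$ for all $m$ and $\theta$, and *round* if this holds for some $\kappa>0$. It is *symmetric* if each $\mathcal A^m$ spans $\mathbb R^d$ and $\mathcal A^m=-\mathcal A^m$.

In a symmetric family each $h_m$ is a norm, so the family is round. The best exponent available with $M$ contexts is
$$\alpha(M,d)=\inf_{\mathcal A\text{ symmetric}}\ \limsup_{n\to\infty}\frac{\log R_n(\mathcal A)}{\log n}.$$

An *immersion* is a smooth map whose derivative is everywhere injective. The space $\mathbb{RP}^{d-1}$ is the unit sphere of $\mathbb R^d$ with antipodal points identified. Let $\iota(d)$ be the least $k$ for which it has an immersion into $\mathbb R^k$. A closed manifold cannot be immersed in a Euclidean space of its own dimension, so $\iota(d)\ge d$.

**Theorem 1.** *For every $d\ge2$, $M\ge1$ and $p$ of full support,*
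$$\alpha(M,d)=\begin{cases}1/2 & \text{if } M<d,\\ 1/3 & \text{if } d\le M\le\iota(d),\\ 0 & \text{if } M>\iota(d).\end{cases}$$
*When $M>\iota(d)$, some symmetric family has $R_n(\mathcal A)=O(\log n)$, and none has $R_n(\mathcal A)=o(\log n)$.*

The number of contexts needed for logarithmic regret is therefore $\iota(d)+1$. Its first values are classical (see Farber et al., 2003).

| $d$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $\iota(d)+1$ | 3 | 4 | 5 | 8 | 8 | 8 | 9 | 16 | 16 | 17 | 17 |

For $d\ge3$, Whitney's theorem gives $\iota(d)+1\le2d-2$, and equality holds when $d-1$ is a power of two. In general $\iota(d)=2d-O(\log d)$ (Davis, 1984). Finding an exact formula is the classical immersion problem for projective spaces. Our proofs use none of these values.

## 3 MINIMAX LOWER BOUNDS

We first express the failure of the span condition in a form that allows for ties.

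**Definition 2 (Blind Pair).** Unit vectors $(\theta,v)$ form a *blind pair* if
$$h_m(\theta+sv)\ge h_m(\theta)\qquad\text{for all }s\in\mathbb R\text{ and }m\in[M].$$

If the optimal arms at $\theta$ are unique, this says that all of them are orthogonal to $v$. Optimal play then reveals nothing about a perturbation in direction $v$. The next lemma determines when blind pairs can be avoided.

**Lemma 1.**

1. *If $M\le\iota(d)$, every symmetric family has a blind pair.*
2. *If $M>\iota(d)$, there is a symmetric family without a blind pair in which every $h_m$ is smooth on $\mathbb R^d\setminus\{0\}$.*

The proof is in Appendix B.1. The ratios $h_m/h_M$ of optimal values define a map from $\mathbb{RP}^{d-1}$ to $\mathbb R^{M-1}$. For smooth norms, this map is an immersion precisely when the optimal arms span $\mathbb R^d$ at every nonzero parameter.

**Theorem 2 (Lower Bounds).** *Let $\mathcal A$ be a $\kappa$-round family.*

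*(a) For all $n$, $R_n(\mathcal A)\ge c\log n$.*

*(b) If $\mathcal A$ has a blind pair, then $R_n(\mathcal A)\ge c\,n^{1/3}$ for all $n\ge(3/\kappa^2)^6$. Here $c$ depends only on $\kappa$ and $p_{\min}$.*

*(c) If $M<d$, then $R_n(\mathcal A)\ge c\sqrt n$ for infinitely many $n$.*

The proof is in Appendix A.1. Part (a) is of a standard kind and is included for completeness.

**Remark 1.** Part (b) gives a minimax meaning to the condition of Hao et al. (2020). If a round family has $R_n(\mathcal A)=o(n^{1/3})$, then at every $\theta\ne0$ every selection of optimal arms, one per context, spans $\mathbb R^d$.

**Remark 2.** The following heuristic explains the exponent $1/3$. Along a blind line let $f(s)=\frac{d}{ds}h(\theta+sv)$. The optimal arms have a component of order $f(s)$ along $v$. A learner with regret $B$ therefore estimates $s$ with squared error about $1/(B+nf^2)$, and in each round pays $f'$ times this error. Regret $B$ thus requires
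$$f'\lesssim B^2/n+Bf^2 .$$
Starting from $f(0)=0$, such a function needs an interval of length about $\sqrt{n/B^3}$ to reach a constant level. Roundness forces it to do so on a bounded interval, so $B\gtrsim n^{1/3}$. The proof avoids second derivatives by touching $f$ from above with a solution of $f'=Bf^2$.

## 4 MATCHING CONSTRUCTIONS

### 4.1 Algorithms

We use two policies, neither of which needs $n$ or $p$.

**Greedy.** Let $G_t=\sum_{j\le t}X_jX_j^\top$ and $\hat\theta_t=(I+G_t)^{-1}\sum_{j\le t}X_jY_j$. Play $X_t=x^*_{c_t}(\hat\theta_{t-1})$, with the convention $x_m^*(0)=x_m^*(e_1)$.

**Phased greedy.** This is a variant of the phased policy of Rusmevichientong and Tsitsiklis (2010) that also learns from its greedy rounds. It applies to $\kappa$-round families of convex sets and has a parameter $\gamma\in(0,1)$. Put $u_0=e_1$, $T_k=2^k$ and $N_k=\lceil T_k^\gamma\rceil$. In phase $k=1,2,\dots$:

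1. Play each of $\kappa e_1,\dots,\kappa e_d$ exactly $N_k$ times.
2. For $T_k$ rounds, play $x^*_{c_t}(u_{k-1})$.
3. Let $u_k$ be the least squares estimate computed from the rounds of phase $k$ only.

### 4.2 Upper Bounds

**Theorem 3.** *Suppose that every $h_m$ is $C^2$ on $\mathbb R^d\setminus\{0\}$ and that there is no blind pair. Then the greedy policy has regret $O(\log n)$, uniformly on $\Theta$.*

Below the threshold blind pairs cannot be removed, but they can be made cheap. Fix $r\in(1,2]$, let $q=r/(r-1)$, and choose a weight matrix $W=(w_{mi})\in(0,1]^{M\times d}$. Consider the weighted $\ell_r$ balls
$$\mathcal A^m=\Big\{x:\sum_i w_{mi}^{1-r}|x_i|^r\le1\Big\},\qquad h_m(\theta)=\Big(\sum_i w_{mi}|\theta_i|^q\Big)^{1/q}.\tag{1}$$
Since $q\ge2$, we have $h_m(\theta)\le\|\theta\|$. Hence these sets lie in the unit ball and form a symmetric family.

**Theorem 4.** *Suppose that $W$ has rank $d$, or that $r=2$. Then the family (1) satisfies*
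$$R_n(\mathcal A)=\Theta(n^\gamma),\qquad \gamma=\frac r{r+2}=\frac q{3q-2},$$
*and phased greedy with parameter $\gamma$ attains this rate.*

Thus every exponent in $(1/3,1/2]$ occurs with only $d$ contexts. Theorems 3 and 4 are proved in Appendices A.2 and A.3.

*Proof of Theorem 1.* For $M<d$, combine Theorem 2(c) with the case $r=2$ of Theorem 4.

For $d\le M\le\iota(d)$, Lemma 1 and Theorem 2(b) give $\alpha(M,d)\ge1/3$. The weights $w_{mi}=(1+\mathbb I\{m=i\})/2$ have rank $d$, so letting $r\downarrow1$ in Theorem 4 gives equality.

For $M>\iota(d)$, combine Lemma 1, Theorem 3 and Theorem 2(a). ∎

### 4.3 Proof Sketch

In the family (1) with $W$ of rank $d$, the span condition fails exactly on the coordinate hyperplanes. Suppose $|\theta_i|=s$ is small. One greedy round gives information of order $s^{2q-2}$ about $\theta_i$, and an error $\xi$ in this coordinate costs about $s^{q-2}\xi^2$ per round. A phase with $N$ forced rounds and $T$ greedy rounds therefore costs about
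$$N+\frac{Ts^{q-2}}{N+Ts^{2q-2}} .$$
Maximising over $s$ and then minimising over $N$ gives $T^{q/(3q-2)}$. The gain over $\sqrt T$ arises because the optimal arms barely move in the region where they are uninformative.

## 5 EXAMPLES

### 5.1 Ellipsoids and Boy's Surface

For centred ellipsoids, $h_m(\theta)=(\theta^\top S_m\theta)^{1/2}$ with $S_m$ positive definite. There is no blind pair exactly when $S_1\theta,\dots,S_M\theta$ span $\mathbb R^d$ for all $\theta\ne0$. By Theorem 2.1 of Wang and Xu (2019), this is equivalent to the phase retrieval property: the numbers $\theta^\top S_m\theta$ determine $\theta$ up to sign.

If the property holds, Theorem 3 gives logarithmic regret. If it fails, there is a blind pair $(\theta,v)$, and $v$ is not parallel to $\theta$. Then $h$ has positive second derivative along the blind line, and Lemma 4 in the supplement gives regret $\Omega(\sqrt n)$.

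Wang and Xu show that phase retrieval in $\mathbb R^3$ requires five matrices, so any four ellipsoids suffer $\Omega(\sqrt n)$. Boy's surface is an immersion of $\mathbb{RP}^2$ in $\mathbb R^3$. The proof of Lemma 1 turns it into four symmetric convex bodies, each arbitrarily close to a ball, on which greedy has logarithmic regret.

### 5.2 Large Finite Action Sets

The threshold persists in the finite-armed model when the number of arms may grow with $n$. Theorem 2(b) is uniform over $\kappa$-round families, so it covers finite sets chosen with knowledge of the horizon.

For the upper bounds, replace each $\mathcal A^m$ by a finite symmetric $n^{-2}$-net. Run the original policy and round each action to the net. Each reward mean changes by at most $3n^{-2}$. By Lemma 6 and Pinsker's inequality, the law of the contexts and unrounded actions changes by at most $\frac32n^{-3/2}$ in total variation. Since the sum of the gaps lies in $[0,6n]$, the regret increases by $O(1)$.

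### 5.3 Action Sets Without Symmetry

For round families that need not be symmetric, the proof of Lemma 1 applies with the unit sphere in place of $\mathbb{RP}^{d-1}$. The sphere immerses in $\mathbb R^d$ but not in $\mathbb R^{d-1}$. The best exponents over round families are therefore $1/2$, $1/3$ and $0$ for $M<d$, $M=d$ and $M>d$ respectively.

If roundness is also dropped, $d$ contexts suffice for logarithmic regret. Theorem 3 applies to sufficiently small balls centred at $e_1/2,\dots,e_d/2$.

## 6 DISCUSSION

The span condition requires $d$ contexts at one parameter. For symmetric action sets, making exploration free at all parameters requires $\iota(d)+1$, and between these two numbers the best regret exponent is $1/3$.

Several questions remain. We approach the exponent $1/3$ through a sequence of families, and do not determine the best lower-order factor for a single family. For $M<d$ and arbitrary sets, the $\sqrt n$ bound is proved along a subsequence of horizons, which suffices for Theorem 1. We have also not optimised the dependence of the constants on $d$, and it would be useful to know how quickly they improve once $M$ exceeds $\iota(d)$.

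---

# Supplement to "How Many Contexts Make Exploration Free?"

Appendix A proves the theorems, Appendix B proves the main lemmas, and Appendix C records three standard facts.

## A Proofs of the Lower and Upper Bounds

Write $\mathrm{reg}_\theta(t)=\mathbb E_\theta\Delta^{c_t}_\theta(X_t)$. For $h$, and for a function $g$ of one variable, define the second differences
$$D(\theta,z)=h(\theta+z)+h(\theta-z)-2h(\theta),\qquad D_g(s,\delta)=g(s+\delta)+g(s-\delta)-2g(s).$$
The following three lemmas are proved in Appendix B. The first is Le Cam's two-point method.

**Lemma 2.** *For every policy, all $\theta,z\in\mathbb R^d$ and all $t\ge1$,*
$$\mathrm{reg}_{\theta+z}(t)+\mathrm{reg}_{\theta-z}(t)\ge\frac{D(\theta,z)}2\exp\Big(-2\,\mathbb E_{\theta+z}\sum_{j<t}\langle X_j,z\rangle^2\Big).$$

**Lemma 3.** *Let $\theta\pm z\in\Theta$, $B>0$ and $L\ge1$. Suppose that $nD(\theta,z)\ge B/L$ and*
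$$\langle x,z\rangle^2\le L\Big(\frac1n+\frac{\Delta^m_{\theta+z}(x)}B\Big)\qquad\text{for all }m\text{ and }x\in\mathcal A^m.$$
*Then $R_n(\mathcal A)\ge Be^{-4L}/(4L)$.*

**Lemma 4.** *Let $\|\theta\|=2$, let $(\theta/2,v)$ be a blind pair, and put $Q(s)=D(\theta,sv)/s^2$ for $s>0$. If $\inf_{0<s\le1}Q(s)>0$, then $R_n(\mathcal A)\ge c\sqrt n$ for infinitely many $n$. If $Q$ is also bounded, this holds for all large $n$.*

### A.1 Proof of Theorem 2

**Part (a).** Let $\theta_0$ minimise $h$ on the sphere of radius $2$, let $v\perp\theta_0$ be a unit vector, and put $g(s)=h(\theta_0+sv)$. Homogeneity gives $g(s)\ge g(0)\sqrt{1+s^2/4}$, so $D_g(0,1/2)>0$. Also $\theta_0+sv\in\Theta$ for $|s|\le2$. For $0<\delta\le1/2$,
$$\int_{-1}^1D_g(s,\delta)\,ds=\int_0^\delta\Big(\big[g(1+u)-g(1+u-\delta)\big]-\big[g(u-1)-g(u-1-\delta)\big]\Big)du\ \ge\ 2\delta^2D_g(0,1/2).$$
The inequality uses convexity to compare the two brackets with the chord slopes of $g$ on $[0,1/2]$ and $[-1/2,0]$.

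Apply Lemma 2 at $\theta_0+sv$ with $z=\delta v$ and $\delta=1/(2\sqrt t)$. The exponential factor is at least $e^{-1/2}$. Integrating over $s\in[-1,1]$ gives
$$\int_{-2}^2\mathrm{reg}_{\theta_0+sv}(t)\,ds\ge c/t.$$
Summing over $t\le n$ proves (a).

**Part (b).** In this part, constants depend only on $\kappa$ and $p_{\min}$. Let $(\theta_0,v)$ be a blind pair and set
$$\theta_s=\theta_0+sv,\qquad g_m(s)=h_m(\theta_s),\qquad g=\sum_mp_mg_m,\qquad \varepsilon=n^{-1/3}.$$
Each $g_m$ is convex and is minimised at $0$.

**Step One: choosing a location and a scale.** For $s\ge0$, let $f(s)$ be the larger of the right derivatives at $s$ of the two functions $u\mapsto g(u)$ and $u\mapsto g(-u)$. Then $f$ takes values in $[0,1]$ and is nondecreasing and right-continuous. Hence $s+\varepsilon/f(s)$, interpreted as $+\infty$ when $f(s)=0$, is lower semicontinuous on $[0,\infty)$. It tends to infinity with $s$, so it has a minimiser $b$. Put $\rho=\varepsilon/f(b)$.

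Roundness gives $g(\pm4/\kappa)\ge4-\kappa\ge3$, while $g(0)\le1$. Thus $f(4/\kappa)\ge\kappa/2$, and
$$b+\rho\le6/\kappa.\tag{2}$$
Replacing $v$ by $-v$ if necessary, we may assume that the right derivative $g'_+(b)$ equals $f(b)=\varepsilon/\rho$. Minimality of $b$ gives
$$f(s)\le\frac{\varepsilon}{b+\rho-s}\qquad\text{for }0\le s<b+\rho.\tag{3}$$

**Step Two: $g$ bends near $b$.** Let $0<u\le\rho/4$. Then $g'_+(b+u)\ge\varepsilon/\rho$ and $g'_+(b-u)\le\varepsilon/(\rho+u)$. The second inequality follows from (3) when $b-u\ge0$, and from $g'_+(b-u)\le0$ otherwise. Therefore
$$D_g(b,\rho/4)=\int_0^{\rho/4}\big(g'_+(b+u)-g'_+(b-u)\big)du\ge\int_0^{\rho/4}\frac{4\varepsilon u}{5\rho^2}\,du=\frac\varepsilon{40}.$$
Put $N=\lceil n^{1/6}\rceil$ and $\delta=\rho/(4N)$, so that $1/\varepsilon\le N^2\le4/\varepsilon$. By Lemma 7 there is a point $a$ with
$$|a-b|\le\rho/4-\delta\qquad\text{and}\qquad D_g(a,\delta)\ge\frac{\varepsilon}{40N^2}\ge\frac{\varepsilon^2}{160}.\tag{4}$$

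**Step Three: informative arms are costly near $b$.** By (3), $|g'|\le f(b+\rho/2)\le2\varepsilon/\rho$ almost everywhere on $[b-\rho/2,b+\rho/2]$. All the derivatives $g_m'$ are nonnegative to the right of $0$ and nonpositive to the left. Hence $|g_m'|\le2\varepsilon/(\rho p_{\min})$ almost everywhere on this interval. For $|s-b|\le\rho/4$ and $x\in\mathcal A^m$ it follows that
$$\langle x,\theta_s\rangle\pm\frac\rho4\langle x,v\rangle\le g_m(s\pm\rho/4)\le g_m(s)+\frac{\varepsilon}{2p_{\min}}.$$
Taking $s=a+\delta$ gives
$$N\delta\,|\langle x,v\rangle|\le\Delta^m_{\theta_{a+\delta}}(x)+\frac\varepsilon{2p_{\min}}.\tag{5}$$

**Step Four: rescaling into $\Theta$.** We have $\|\theta_a\|\ge g(a)\ge g(0)\ge\kappa$, and $\|\theta_a\|\le7/\kappa$ by (2). Put
$$\lambda=2/\|\theta_a\|\in[2\kappa/7,\,2/\kappa],\qquad\theta=\lambda\theta_a,\qquad z=\lambda\delta v.$$
Then $\|\theta\|=2$ and $\|z\|\le3/(\kappa^2N)\le1$, so $\theta\pm z\in\Theta$. By homogeneity and (4),
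$$nD(\theta,z)\ge cn\varepsilon^2=cn^{1/3}.$$
Multiplying (5) by $\lambda$ gives $N|\langle x,z\rangle|\le\Delta^m_{\theta+z}(x)+C\varepsilon$. We square this and use $N^{-2}\le\varepsilon$ and $\Delta^m_{\theta+z}(x)\le6$ to obtain
$$\langle x,z\rangle^2\le C\big(\varepsilon^3+\varepsilon\Delta^m_{\theta+z}(x)\big)=C\Big(\frac1n+\frac{\Delta^m_{\theta+z}(x)}{n^{1/3}}\Big).$$
Lemma 3 with $B=n^{1/3}$ proves (b).

**Part (c).** Let $\theta$ minimise $h_1$ on the sphere of radius $2$, and put $\kappa_1=h_1(\theta)/2>0$. Then $h_1\ge\kappa_1\|\cdot\|$ with equality at $\theta$, so $y_1=\kappa_1\theta/2$ is a subgradient of $h_1$ at $\theta$. For $m\ge2$, let $y_m$ be any subgradient of $h_m$ at $\theta$.

Since $M<d$, some unit vector $v$ is orthogonal to all the $y_m$, and then $(\theta/2,v)$ is a blind pair. In particular $v\perp\theta$, so
$$D(\theta,sv)\ge2p_1\kappa_1\big(\sqrt{4+s^2}-2\big)\ge cs^2\qquad\text{for }0<s\le1.$$
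Lemma 4 proves (c). ∎

### A.2 Proof of Theorem 3

Since there is no blind pair, the vectors $x_m^*(u)=\nabla h_m(u)$ span $\mathbb R^d$ for every unit vector $u$. By compactness,
$$\Lambda=\min_{\|u\|=1}\lambda_{\min}\Big(\sum_mp_m\,x_m^*(u)x_m^*(u)^\top\Big)>0 .$$
Let $\mathcal F_t$ be generated by the first $t$ rounds. Optimal arms are unchanged by positive scaling of $u$, so $\mathbb E[X_tX_t^\top\mid\mathcal F_{t-1}]\succeq\Lambda I$.

The matrix $G_t-\sum_{j\le t}\mathbb E[X_jX_j^\top\mid\mathcal F_{j-1}]$ is a martingale whose expected squared Frobenius norm is at most $t$. By Markov's inequality, the event $E_t=\{G_t\succeq(\Lambda t/2)I\}$ fails with probability at most $4/(\Lambda^2t)$.

Let $Z_t=\sum_{j\le t}\eta_jX_j$, so that $\mathbb E\|Z_t\|^2\le t$. Since $\hat\theta_t-\theta=(I+G_t)^{-1}(Z_t-\theta)$,
$$\mathbb E\big[\|\hat\theta_t-\theta\|^2\,\mathbb I(E_t)\big]\le C/t.$$

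Euler's identity $h_m(u)=\langle\nabla h_m(u),u\rangle$ gives, for $u\ne0$,
$$\Delta^m_\theta(x_m^*(u))=h_m(\theta)-h_m(u)-\langle\nabla h_m(u),\theta-u\rangle.\tag{6}$$
If $\|u-\theta\|\le1/2$, the segment from $u$ to $\theta$ stays in $\{y:1/2\le\|y\|\le7/2\}$. Taylor's theorem then bounds the gap by $C\|u-\theta\|^2$. The same bound holds for $\|u-\theta\|>1/2$ because gaps are at most $6$. Hence $\mathrm{reg}_\theta(t+1)\le C/t$, and summing over $t$ completes the proof. ∎

### A.3 Proof of Theorem 4

We use the convention $0^0=1$. Since $q\ge2$, each $h_m$ is $C^2$ away from the origin, with
$$\partial_ih_m(y)=h_m(y)^{1-q}w_{mi}\operatorname{sgn}(y_i)|y_i|^{q-1},\tag{7}$$
$$\nabla^2h_m(y)=(q-1)\Big(h_m(y)^{1-q}\operatorname{diag}_i\big(w_{mi}|y_i|^{q-2}\big)-\frac{\nabla h_m(y)\nabla h_m(y)^\top}{h_m(y)}\Big).\tag{8}$$

**Step One: the cost of an error.** By (8), $\nabla^2h_m(y)\preceq C\operatorname{diag}_i(|y_i|^{q-2})$ whenever $\|y\|\ge1/2$. For $\theta\in\Theta$ and $\|\xi\|\le1/2$, equation (6) and Taylor's theorem give
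$$\Delta^m_\theta(x_m^*(\theta+\xi))\le C\Big(\sum_i|\theta_i|^{q-2}\xi_i^2+\|\xi\|^q\Big).\tag{9}$$
Since gaps are bounded, (9) holds for all $\xi$.

**Step Two: the information in a phase.** Let $\xi_k=u_k-\theta$, and let $T_{k,m}$ count the greedy rounds of phase $k$ with context $m$. Condition on the earlier phases and on the contexts of phase $k$. The actions of phase $k$ are then fixed, so $\xi_k$ is a centred Gaussian with covariance $V_k^{-1}$, where
$$V_k=\kappa^2N_kI+\sum_mT_{k,m}\,x_m^*(u_{k-1})x_m^*(u_{k-1})^\top.$$
In particular, for each fixed $\ell\ge0$ and all $k\ge1$,
$$\mathbb E\|\xi_k\|^\ell\le CN_k^{-\ell/2}.\tag{10}$$
The inequality $\gamma q/2\ge1-\gamma$ is equivalent to $(q-2)^2\ge0$. Hence
$$N_k^{-q/2}\le T_k^{\gamma-1}.\tag{11}$$

Suppose now that $W$ has rank $d$, and let $\sigma>0$ be its smallest singular value. By (7) and $h_m(u)\le\|u\|$, for $u\ne0$ and any $y$,
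$$\sum_m\langle x_m^*(u),y\rangle^2\ge\sigma^2\|u\|^{2-2q}\sum_i|u_i|^{2q-2}y_i^2.$$
For $k\ge2$, let $E_k$ be the event that $\|\xi_{k-1}\|\le1/2$ and $T_{k,m}\ge p_mT_k/2$ for all $m$. On $E_k$ we have $V_k\succeq c\operatorname{diag}_i(N_k+T_k|u_{k-1,i}|^{2q-2})$, and so
$$(V_k^{-1})_{ii}\le\frac{C}{N_k+T_k|u_{k-1,i}|^{2q-2}}.\tag{12}$$
Note that $N_k\le2N_{k-1}$. Chebyshev's inequality for the counts, together with (10) and (11), gives
$$\mathbb P(E_k^c)\le C\big(T_k^{-1}+N_k^{-q/2}\big)\le CT_k^{\gamma-1}.$$

**Step Three: the upper bound.** For every $s\ge0$,
$$\frac{s^{q-2}}{N_k+T_ks^{2q-2}}\le T_k^{\gamma-1}.\tag{13}$$
To see this, keep only the first term of the denominator when $s\le T_k^{-1/(3q-2)}$, and only the second otherwise.

We have $|\theta_i|^{q-2}\le C(|u_{k-1,i}|^{q-2}+\|\xi_{k-1}\|^{q-2})$. On $E_k$ we combine this with (12) and (13). On $E_k^c$ we use $(V_k^{-1})_{ii}\le C$. For $k\ge2$ this yields
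$$\mathbb E\big[|\theta_i|^{q-2}\xi_{k,i}^2\big]\le C\Big(T_k^{\gamma-1}+\frac{\mathbb E\|\xi_{k-1}\|^{q-2}}{N_k}+\mathbb P(E_k^c)\Big)\le CT_k^{\gamma-1},\tag{14}$$
where the last step uses (10) and (11). When $q=2$, the final bound in (14) follows directly from (10) and (11), so no rank assumption is needed.

By (9), (10), (11) and (14), each greedy round of phase $k+1$ has expected regret at most $CT_k^{\gamma-1}$. Including its forced rounds, that phase costs at most $CT_k^\gamma$. The first two phases cost $O(1)$, and every phase begun by round $n$ has $T_k\le2n$. Summing the geometric series gives regret $O(n^\gamma)$, uniformly on $\Theta$.

**Step Four: the lower bound.** Put
$$s=n^{-1/(3q-2)},\qquad B=s^{-q}=n^\gamma,\qquad\theta=se_1+2e_2,\qquad z=\tfrac12s^{q/2}e_1.$$
Then $\|z\|\le s/2$ and $\theta\pm z\in\Theta$. For $y$ on the segment between $\theta-z$ and $\theta+z$, equation (8) gives
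$$\partial_1^2h_m(y)=(q-1)\,2^qw_{m1}w_{m2}\,h_m(y)^{1-2q}\,y_1^{q-2}\ge cs^{q-2}.$$
Thus $nD(\theta,z)\ge cns^{2q-2}=cB$.

Next let $y=\theta+z$ and $x\in\mathcal A^m$, and put $\beta=x_1-\partial_1h_m(y)\in[-2,2]$. By (8) there is a constant $C_0\ge1$ such that for $|\tau|\le1$,
$$\langle x,y+\tau e_1\rangle\le h_m(y+\tau e_1)\le h_m(y)+\tau\,\partial_1h_m(y)+C_0\tau^2.$$
Choosing $\tau=\beta/(2C_0)$ gives $\beta^2\le4C_0\Delta^m_y(x)$. By (7), $|\partial_1h_m(y)|\le Cs^{q-1}$. Therefore
$$\langle x,z\rangle^2\le Cs^q\big(s^{2q-2}+\Delta^m_y(x)\big)=C\Big(\frac1n+\frac{\Delta^m_y(x)}B\Big).$$
Lemma 3 gives $R_n(\mathcal A)\ge cn^\gamma$. ∎

## B Proofs of the Main Lemmas

### B.1 Proof of Lemma 1: The Topological Threshold

**Step One: smooth norms.** Suppose $h_1,\dots,h_M$ are norms that are smooth away from the origin. The map
$$\Phi(\theta)=\Big(\log\frac{h_m(\theta)}{h_M(\theta)}\Big)_{m<M}$$
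is even on the unit sphere, so it defines a smooth map $\mathbb{RP}^{d-1}\to\mathbb R^{M-1}$. If $M\le\iota(d)$, this map is not an immersion. Hence there are a unit vector $\theta$, a nonzero $y\perp\theta$ and a number $\lambda$ such that
$$\frac{\langle\nabla h_m(\theta),y\rangle}{h_m(\theta)}=\lambda\qquad\text{for all }m\in[M].$$
By Euler's identity, the nonzero vector $y-\lambda\theta$ is orthogonal to every $\nabla h_m(\theta)$. Let $v$ be its normalisation. By convexity, $(\theta,v)$ is a blind pair for these norms.

**Step Two: arbitrary symmetric families.** For $0<\epsilon<1$, let $\varphi_\epsilon$ be a smooth probability density on the $d\times d$ matrices, supported within operator distance $\epsilon$ of the identity. Put
$$h_m^\epsilon(\theta)=\int h_m(U\theta)\,\varphi_\epsilon(U)\,dU.$$
This is a norm, and $|h_m^\epsilon(\theta)-h_m(\theta)|\le\epsilon\|\theta\|$.

It is also smooth away from the origin. Near any nonzero point we can write $\theta=P(\theta)e_1$, with $P(\theta)$ invertible and smooth in $\theta$. The substitution $U'=UP(\theta)$ then moves all dependence on $\theta$ into $\varphi_\epsilon$ and the Jacobian.

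Step One gives a blind pair $(\theta_\epsilon,v_\epsilon)$ for the norms $h_m^\epsilon$. Along some sequence $\epsilon\to0$ these unit vectors converge. The inequalities of Definition 2 pass to the limit, which proves the first claim.

**Step Three: the construction.** Suppose $M>\iota(d)$, and let $\Psi=(\Psi_1,\dots,\Psi_{M-1})$ be an immersion of $\mathbb{RP}^{d-1}$ in $\mathbb R^{M-1}$. We view $\Psi$ as an even map on the sphere and put $\Psi_M=0$. Define $h_m(0)=0$ and
$$h_m(\theta)=\tfrac12\|\theta\|\exp\big(\epsilon\Psi_m(\theta/\|\theta\|)\big)\qquad\text{for }\theta\ne0.$$
These functions are even and positively homogeneous, and they are positive and smooth away from the origin.

Homogeneity gives $\nabla^2h_m(\theta)\theta=0$. As $\epsilon\to0$, the Hessian converges to $(I-\theta\theta^\top)/2$ uniformly on the unit sphere. For small $\epsilon$ it is therefore positive definite on $\theta^\perp$, and hence positive semidefinite on $\mathbb R^d$. So $h_m$ is convex on every segment that avoids the origin. Since $d\ge2$, continuity extends this to all segments.

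Thus, for small $\epsilon>0$, each $h_m$ is a norm bounded by $\|\cdot\|$. It is the optimal value function of the symmetric convex body
$$\mathcal A^m=\{x:\langle x,\theta\rangle\le h_m(\theta)\text{ for all }\theta\},$$
which lies in the unit ball.

If $(\theta,v)$ were a blind pair, $v$ would be orthogonal to every $\nabla h_m(\theta)$. The case $m=M$ shows that $v$ is tangent to the sphere at $\theta$. The derivative of $\Phi=\epsilon\Psi$ would then vanish on $v$, which is impossible for an immersion. ∎

### B.2 Proofs of Lemmas 2 and 3: Two-Point Bounds

For every $x\in\mathcal A^m$,
$$\Delta^m_{\theta+z}(x)+\Delta^m_{\theta-z}(x)\ge h_m(\theta+z)+h_m(\theta-z)-2h_m(\theta).$$
Let $\mathbb P_\pm$ be the laws of the first $t-1$ rounds under $\theta\pm z$. Let $\phi_\pm\ge0$ be the corresponding conditional expected gaps in round $t$, as functions of that history. The conditional law of $(c_t,X_t)$ is the same under both parameters, and $c_t$ has conditional law $p$. Hence $\phi_++\phi_-\ge D(\theta,z)$ for every history, and
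$$\mathrm{reg}_{\theta+z}(t)+\mathrm{reg}_{\theta-z}(t)\ge D(\theta,z)\int\min(d\mathbb P_+,d\mathbb P_-).$$
Lemmas 5 and 6 now give Lemma 2.

For Lemma 3, fix a policy $\pi$. If $R^\pi_{\theta+z}(n)\ge B$, there is nothing to prove. Otherwise $\mathbb E_{\theta+z}\sum_{j\le n}\langle X_j,z\rangle^2\le2L$. Summing Lemma 2 over $t\le n$ gives
$$R^\pi_{\theta+z}(n)+R^\pi_{\theta-z}(n)\ge\frac{Be^{-4L}}{2L},$$
and one of the two terms is at least half of this. ∎

### B.3 Proof of Lemma 4: Curved Blind Pairs

**Step One: choosing scales.** The function $Q$ is continuous and satisfies $Q(s)\le2/s$. We claim that there are a constant $C_1$ and arbitrarily small $\delta>0$ such that
$$Q(s)\le C_1Q(\delta)\qquad\text{for all }s\ge\delta.\tag{15}$$
If $Q$ is bounded, every $\delta\le1$ works with a common $C_1$. Otherwise let $\delta_k$ maximise $Q$ on $[1/k,\infty)$. Then (15) holds with $C_1=1$. Moreover $Q(\delta_k)\to\infty$, which forces $\delta_k\to0$.

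**Step Two: the two-point bound.** Fix such a $\delta\le1/2$ and put
$$z=\delta v,\qquad\varepsilon=D(\theta,z)\in(0,1],\qquad n=\lceil\varepsilon^{-2}\rceil.$$
Then $\theta\pm z\in\Theta$ and $nD(\theta,z)\ge\sqrt n$.

Each function $s\mapsto h_m(\theta+sz)-h_m(\theta)$ is convex and nonnegative, and it vanishes at $0$. For $\tau\ge1$ we have $|1\pm\tau|\le2\tau$, so (15) gives
$$h_m(\theta+z\pm\tau z)\le h_m(\theta)+\frac{D(\theta,2\tau z)}{p_{\min}}\le h_m(\theta+z)+C\tau^2\varepsilon.$$
Consequently $\tau|\langle x,z\rangle|\le\Delta+C\tau^2\varepsilon$ for every $x\in\mathcal A^m$, where $\Delta=\Delta^m_{\theta+z}(x)$. Choosing $\tau=\max\{1,\sqrt{\Delta/\varepsilon}\}$ and using $\varepsilon^2\le2/n$, we obtain
$$\langle x,z\rangle^2\le C(\varepsilon^2+\varepsilon\Delta)\le C\Big(\frac1n+\frac\Delta{\sqrt n}\Big).$$
Lemma 3 with $B=\sqrt n$ gives $R_n(\mathcal A)\ge c\sqrt n$, with $c$ independent of $\delta$.

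Since $\varepsilon\le2\delta$, the horizons obtained in this way are unbounded. If $Q$ is bounded, every small $\delta$ is allowed. In that case continuity of $\delta\mapsto D(\theta,\delta v)$ shows that every large $n$ is obtained. ∎

## C Supporting Lemmas

**Lemma 5 (Bretagnolle–Huber Inequality).** *For probability measures $\mathbb P$ and $\mathbb Q$ on the same space,*
$$\int\min(d\mathbb P,d\mathbb Q)\ge\tfrac12\exp\big(-\mathrm{KL}(\mathbb P,\mathbb Q)\big).$$

This is Lemma 2.6 of Tsybakov (2009).

**Lemma 6 (Divergence Decomposition).** *Let one policy interact for $t$ rounds with two environments that have the same context distribution, standard Gaussian noise, and mean reward functions $\mu$ and $\mu'$. The laws $\mathbb P,\mathbb P'$ of the two histories satisfy*
$$\mathrm{KL}(\mathbb P,\mathbb P')=\frac12\,\mathbb E_{\mathbb P}\sum_{j\le t}\big(\mu(c_j,X_j)-\mu'(c_j,X_j)\big)^2.$$

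This follows from the chain rule for relative entropy; see Chapter 15 of Lattimore and Szepesvári (2020).

**Lemma 7.** *For any $g:\mathbb R\to\mathbb R$, any $b\in\mathbb R$, any $\delta>0$ and any integer $N\ge1$, there is an integer $j$ with $|j|<N$ and*
$$D_g(b+j\delta,\delta)\ge D_g(b,N\delta)/N^2.$$

*Proof.* Telescoping gives $D_g(b,N\delta)=\sum_{|j|<N}(N-|j|)\,D_g(b+j\delta,\delta)$. The weights are positive and sum to $N^2$. ∎
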